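# Teaching a Greedy Teammate with Many Arms: Limits on Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teacher–learner bandit of Stone, Kaminka, Kraus, Rosenschein and Agmon, an informed agent takes turns with a greedy teammate for $R$ rounds. Their algorithm for optimal teaching is exponential in the number $z$ of arms open to the teammate, and they propose looking for approximation algorithms. This article proves lower bounds on such algorithms when the teammate's earlier observations are part of the input. Let $N$ be the input length, with $R$ in unary, and fix $\delta\in(0,1)$.

For 0/1 payoffs, approximating the least possible regret within a factor $2^{N^{1-\delta}}$ is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(z)}N^{O(1)}$. The regrets in this construction are exponentially small.

For payoffs in $[0,1]$ with finite supports of unrestricted size, approximating the optimal expected payoff within an additive $R^{1-\delta}$ is PSPACE-hard, even with all numbers in unary. Under ETH, it cannot be done in time $f(z)N^{o(z)}$. In this setting a teacher that never teaches is within $R$ of optimal, and the exact optimum can be computed in polynomial space or in time $N^{O(z)}$.

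**Keywords:** ad hoc teamwork, teaching, $k$-armed bandits, hardness of approximation

## 1. Introduction

Suppose that you are adding a new robot to a survey mission that an older robot has been running for years. Each day the older robot visits whichever site has given the best average yield. You cannot reprogram it, but it records your robot's results along with its own. Your robot knows the true quality of every site, and can give up a day at its own best site to improve the older robot's statistics. With two shared sites, the best plan can be tabulated. With a hundred, can a nearly best plan still be found?

Stone et al. [1], extending Stone and Kraus [2], model this kind of ad hoc teamwork as a cooperative bandit with a *teacher* and a greedy *learner*. For $z$ learner arms with 0/1 payoffs and $R$ rounds, their dynamic program has $O(R^{2z+1})$ states. They name the exponential dependence on $z$ as a limitation and suggest approximation as a remedy. To our knowledge, no hardness result has been published for this model, even for exact solutions.

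We examine two kinds of approximation. Fix $\delta\in(0,1)$, and let $N$ be the input length, with $R$ in unary.

1) *Relative error in the regret.* For 0/1 payoffs, a factor of $2^{N^{1-\delta}}$ is NP-hard to achieve. Under ETH, the exponent $2z+1$ cannot be lowered to $o(z/\log z)$, even at this accuracy.

2) *Additive error in the payoff.* For general discrete payoffs in $[0,1]$, with all numbers in unary, an error of $R^{1-\delta}$ is PSPACE-hard to achieve. Under ETH, this accuracy does not permit time $f(z)N^{o(z)}$, although the exact answer takes only $N^{O(z)}$.

Sections 2 and 3 prove these results in turn. Section 4 reviews related work, and Section 5 concludes.

### 1.1. Problem Scope and Motivation

The model leaves little room for encoding a hard problem. The agents share their payoff, the teacher observes everything, and the arms are independent. A pull changes the record of one arm only. Our results show that comparing sample averages already creates enough interaction among the arms to make planning hard.

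As in Algorithm 2 of [1], the learner's earlier observations are part of the input. Our constructions use histories that are very unlikely under the true distributions, such as a legacy agent might bring from another environment. We make no claim about a learner with no history.

The two constructions have different strengths. The first uses the simplest arms in [1], but its regrets are exponentially small. The second gives a loss that is nearly linear in the horizon, but its arms have polynomially many possible payoffs.

## 2. Binary Arms: Approximating the Regret

### 2.1. Formalism

The learner has $z$ arms, with expected payoffs $\mu_1\ge\dots\ge\mu_z$. The teacher can pull any of these and also $\mathrm{Arm}_*$, whose mean is $\mu_*>\mu_1$. Each pull returns an independent draw from that arm's distribution, which has finite support in $[0,1]$ and is known to the teacher.

Initially, learner arm $i$ has been observed $n_i\ge1$ times, with total payoff $m_i$. In each of $R$ rounds the teacher pulls an arm, and then the learner pulls its arm of highest sample average. Both agents' pulls enter the averages. Ties are broken by a fixed order, whose choice does not affect our results.

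For a teacher policy $\pi$, let $\mathrm{EV}(\pi)$ be the expected sum of all $2R$ payoffs. Its *regret* is
$$C(\pi)=R(\mu_*+\mu_1)-\mathrm{EV}(\pi).$$
Equivalently, a pull of arm $i$ costs $\mu_*-\mu_i$ if the teacher makes it and $\mu_1-\mu_i$ if the learner does. These costs are nonnegative, and $C(\pi)$ is their expected sum. Write $\mathrm{EV}^*$ and $C^*$ for the optimal values. By backward induction, a deterministic policy attains them.

The horizon $R$ is always written in unary. In this section the other numbers are rationals written in binary, and every arm is *binary*: it returns 1 (a success) or 0 (a failure). The running time of a teacher is the time it takes to choose an arm, given the instance and the play so far.

ETH asserts that there is a constant $c>0$ such that 3-SAT on $n$ variables has no $O(2^{cn})$-time algorithm. Vertex Cover is NP-complete, and under ETH it has no $2^{o(d+K)}$-time algorithm on graphs with $d$ vertices and $K$ edges [5].

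**Theorem 2.1.** *Fix $\delta\in(0,1)$, and consider the following tasks for binary arms:*

1. *estimating $C^*$ within a factor $2^{N^{1-\delta}}$;*
2. *acting as a deterministic teacher with regret at most $2^{N^{1-\delta}}C^*$.*

*Neither has a deterministic polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Under ETH, neither has a deterministic algorithm with running time $2^{o(z)}N^{O(1)}$. This holds even when the means are distinct and $R$ and all $n_i$ are polynomial in $z$.*

In the construction, failures are rare. Each edge of a graph has an inferior arm, which the learner reaches only after enough failures elsewhere. By adding successes to a vertex arm, the teacher can make one more failure necessary. Because failures come in whole numbers, a suitable amount of teaching has this effect at exactly the edges incident to that vertex.

### 2.2. Encoding a Graph in Sample Averages

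Take a simple graph with vertices $1,\dots,d$ and $K\ge1$ edges, and a proposed cover size $\kappa\in\{1,\dots,d\}$. Put
$$H=10d^4,\qquad Q=H^6,\qquad R=H^2+4d^3H,$$
$$D=\lfloor H^2/\kappa\rfloor,\qquad E=D-3H.$$
Since $d\ge2$,
$$(\kappa+1)E\ \ge\ H^2+10d^3H-8dH\ >\ R. \tag{1}$$

Label vertex $v$ with $h_v=H+v$, and label edge $\{u,v\}$ with
$$h_uh_v=H^2+H(u+v)+uv.$$
As $uv<H$, this label determines $u+v$ and $uv$, so different edges have different labels. Number the edges $e_1,\dots,e_K$ so that their labels satisfy
$$H^2<x_1<\dots<x_K\le H^2+3dH,$$
and put $x_0=0$. For any vertex $w$, we have $h_uh_v\equiv(u-w)(v-w)\pmod{h_w}$, and the right side has absolute value below $h_w$. Therefore
$$h_w\text{ divides }x_k\quad\Longleftrightarrow\quad w\in e_k\qquad(1\le k\le K). \tag{2}$$

The learner has $z=d+K+1$ arms: a *clock* $G_0$, *edge arms* $G_1,\dots,G_K$, and *vertex arms* $V_1,\dots,V_d$. For $k\ge1$, define
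$$b_k(G_l)=\begin{cases}x_k+1-x_l&l<k,\\0&l\ge k,\end{cases}
\qquad b_k(V_v)=\lceil x_k/h_v\rceil,$$
and let $c_k$ be the sum of $b_k(i)$ over all learner arms $i$. Note that $b_k(V_v)\le2H$. The $c_k$ are positive and strictly increasing, and
$$c_k\le(H^2+3dH+1)+3dHK+2dH<R. \tag{3}$$

Let $q=2^{-B}$, where the integer $B\ge10R$ is chosen later. The instance is as follows.

| Arm | Earlier failures | Earlier successes | Failure probability |
|---|---|---|---|
| $\mathrm{Arm}_*$ | not used | not used | $q$ |
| $G_0$ | $0$ | $Q$ | $q+q^{R+2}$ |
| $G_k$, $k\ge1$ | $x_k$ | $Q-k$ | $q+q^{R-c_k}$ |
| $V_v$ | $0$ | $\lfloor Q/h_v\rfloor-E$ | $q+(v+1)q^{R+2}$ |

The failure probabilities are distinct and lie in $[q,2q]$. The learner's best arm is $G_0$. For either agent, a pull of edge arm $G_k$ costs between $q^{R-c_k}/2$ and $q^{R-c_k}$. Every other pull costs at most $q^{R+1}$.

We say that one arm is *above* or *below* another if its sample average is strictly higher or lower.

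**Lemma 2.2.** *Suppose that edge arm $G_k$ has not been pulled during play. Let $i$ be another learner arm, with $j$ failures and $s$ successes during play.*

*(a) If $j<b_k(i)$, then $i$ is above $G_k$.*

*(b) If $j\ge b_k(i)$, then $i$ is below $G_k$, except possibly when $i=V_v$ with $v\in e_k$ and $s\ge E$.*

*(c) If $i=V_v$ with $v\in e_k$, $s>E$ and $j\le b_k(i)$, then $i$ is above $G_k$.*

The proof is a calculation based on (2), given in Appendix A.

### 2.3. A Good Teacher Must Find a Vertex Cover

**Lemma 2.3.** *If the graph has a vertex cover of size at most $\kappa$, then $C^*\le16^Rq^{R+1}$.*

*Proof.* The teacher pulls each vertex arm of the cover $D$ times, and afterwards pulls $\mathrm{Arm}_*$. The first part takes at most $H^2$ rounds.

Suppose that edge arm $G_k$ is pulled, and consider the first such pull. The learner makes it, so at that moment no arm is above $G_k$. By Lemma 2.2(a), every other learner arm $i$ has had at least $b_k(i)$ failures. In particular, the clock has failed more than $H^2$ times. Only the learner pulls the clock, so the teacher has finished with the cover.

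Let $v$ be an endpoint of $e_k$ in the cover. If $V_v$ had at most $b_k(V_v)$ failures, it would have at least $D-2H>E$ successes, and Lemma 2.2(c) would put it above $G_k$. It must therefore have at least $b_k(V_v)+1$ failures. Thus $G_k$ is pulled only if at least $c_k+1$ failures occur in total.

Each pull fails with conditional probability at most $2q$. By a union bound, the probability of at least $j$ failures is at most
$$\binom{2R}{j}(2q)^j\le9^Rq^j.$$
Each edge arm is pulled at most $R$ times, so the regret is at most
$$2Rq^{R+1}+\sum_{k=1}^K Rq^{R-c_k}\,9^Rq^{c_k+1}
\ \le\ R^2\,9^Rq^{R+1}\ \le\ 16^Rq^{R+1}.\qquad\square$$

For a deterministic teacher $\pi$, define its *test run* to be the play in which all the teacher's pulls succeed and all the learner's pulls fail. Let $X(\pi)$ be the set of vertices whose arms the teacher pulls at least $E$ times in this run. By (1), $|X(\pi)|\le\kappa$.

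**Lemma 2.4.** *If $X(\pi)$ is not a vertex cover, then $C(\pi)\ge q^R/4$.*

*Proof.* Let $e_k$ be an uncovered edge. Throughout the test run, the arms of both its endpoints have fewer than $E$ new successes. By Lemma 2.2(b), while $G_k$ is unpulled, the learner can choose another arm $i$ only if $i$ has had fewer than $b_k(i)$ failures. Every such choice adds a failure. Hence at most $c_k$ learner pulls can precede the first pull of $G_k$. By (3), one of the agents pulls $G_k$ before the game ends.

The part of the run before that pull contains at most $c_k$ failures and at most $R$ successes. In actual play it occurs with probability at least
$$q^{c_k}(1-2q)^R\ge q^{c_k}/2.$$
The next pull costs at least $q^{R-c_k}/2$, and all other costs are nonnegative. $\square$

*Proof of Theorem 2.1.* The bounds in Lemmas 2.3 and 2.4 differ by a factor $2^{B-4R-2}\ge2^{B/2}$. Choose $B=R^c$ with $c=\lceil2/\delta\rceil$. The instance can be written down in polynomial time, and $N=O(zRB)=O(R^{c+2})$. Since $(c+2)(1-\delta)<c$, we have $N^{1-\delta}<B/4$ for all sufficiently large graphs. Smaller graphs can be solved directly.

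If there is no cover of size at most $\kappa$, Lemma 2.4 applies to every deterministic teacher. An estimate as in task 1 therefore decides Vertex Cover.

Given a teacher $\pi$ as in task 2, simulate its test run and check whether $X(\pi)$ is a cover. By the two lemmas, this happens exactly when a cover of size at most $\kappa$ exists.

Finally, $z=d+K+1$ and $N=z^{O(1)}$. A running time of $2^{o(z)}N^{O(1)}$ for either task would thus solve Vertex Cover in time $2^{o(d+K)}$. $\square$

### 2.4. Binary Arm Summary

An algorithm that returns an optimal action in every state performs task 2, so finding an optimal action is NP-hard. Because $R=z^{O(1)}$ in the construction, ETH also excludes time $R^{o(z/\log z)}N^{O(1)}$. Under that hypothesis, the exponent $2z+1$ of [1] is optimal up to a factor $O(\log z)$.

## 3. Discrete Arms: Approximating the Payoff

A designer may be content to ignore exponentially small losses. We now show that, with general discrete distributions, large losses are also hard to avoid.

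### 3.1. Formalism and Results

In a *unary instance*, all payoffs, probabilities and initial totals are multiples of $1/W$ for an integer $W$, and $W$, $R$ and the $n_i$ are written in unary. Payoffs remain in $[0,1]$.

Three upper bounds are immediate.

- Always pulling $\mathrm{Arm}_*$ has regret at most $R$.
- A depth-first evaluation of the game tree computes $\mathrm{EV}^*$ in polynomial space, since both the depth and the bit lengths of the values are polynomial.
- Each arm has $O(R^2W)$ reachable pairs of count and total, so backward induction as in [1] takes time $N^{O(z)}$.

The next two theorems limit improvements to each of these.

**Theorem 3.1.** *Fix $\delta\in(0,1)$. Given a unary instance and a rational $\tau$, it is PSPACE-hard to distinguish*
$$\mathrm{EV}^*\ge\tau+2R^{1-\delta}\qquad\text{from}\qquad\mathrm{EV}^*\le\tau-2R^{1-\delta}.$$
*If a polynomial-time teacher, possibly randomized, achieves expected payoff at least $\mathrm{EV}^*-R^{1-\delta}$ on all unary instances, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

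**Theorem 3.2.** *Fix $\delta\in(0,1)$. Under ETH, no deterministic algorithm estimates $\mathrm{EV}^*$ within an additive $R^{1-\delta}$ on all unary instances in time $f(z)N^{o(z)}$, for any computable $f$.*

Both proofs use an intermediate problem, which we call a *priming game*. It has $g$ options, $T\ge2$ stages and $M\ge1$ signals. At stage $t$, the player sees a signal $\omega_t\in\{0,\dots,M-1\}$. The first signal is 0, and the others are independent and uniform. The player chooses an option $i$ and earns
$$w_i(t,\omega_t,u)\in\{0,1\},$$
where $u$ is the number of earlier stages at which it chose $i$. The table $w$ is given explicitly for $0\le u\le T$ and is nondecreasing in $u$. Let $\mathrm{Val}$ be the largest expected total reward.

### 3.2. The Teacher Can Be Made to Play Any Priming Game

**Lemma 3.3.** *Fix $\delta\in(0,1)$. From a priming game, one can construct in polynomial time a unary instance with $z=g+1$ and a rational $\tau$ such that:*

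- *if $\mathrm{Val}=T$, then $\mathrm{EV}^*\ge\tau+2R^{1-\delta}$;*
- *if $\mathrm{Val}\le T-1/(2M)$, then $\mathrm{EV}^*\le\tau-2R^{1-\delta}$.*

The learner will start on a poor arm whose average keeps rising. The teacher can rescue it only through a rare large payoff on a better arm. The payoff needed for a rescue encodes the stage, the signal and the number of earlier pulls of that arm. We can therefore write the reward table into the tails of the payoff distributions.

*Proof.* Put
$$L=TM,\qquad U=T+1,\qquad A=UL,\qquad J=U(A-1),$$
$$\varepsilon=\frac1{200MJUA^2},\qquad\eta=\varepsilon A.$$
The horizon $R\ge T$ is chosen in Step 5. $\mathrm{Arm}_*$ always pays 1.

**Step 1: the arms.** One learner arm, the *decoy*, has a counter $Y$ that starts at $L$. A pull adds a uniform integer $I\in\{L,\dots,L+M-1\}$ to the counter and pays $I/(4LJ)$. Its mean, denoted $\mu_0$, is less than $1/(2J)$.

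Let $Y_t$ be the counter after $t-1$ decoy pulls. We call $t$ the current *index*. Always $Y_t\ge tL$, and for $t\le T$ we have
$$L\le Y_t<A,\qquad \lfloor Y_t/L\rfloor=t.$$
The residues $\omega_t=Y_t\bmod M$ are distributed as the signals of the priming game. Moreover, $\omega_1,\dots,\omega_t$ determine $Y_1,\dots,Y_t$.

Each option $i$ has a *good arm*. A pull draws an integer step $Z_i\in\{1,\dots,J\}$ and pays $Z_i/J$. Every integer in $(U(L-1),J]$ can be written uniquely as $UY-u$, with $L\le Y<A$ and $0\le u\le T$. Define
$$\Pr[Z_i\ge UY-u]=\varepsilon\bigl(A-Y+w_i(\lfloor Y/L\rfloor,\ Y\bmod M,\ u)\bigr), \tag{4}$$
and put $\Pr[Z_i\ge y]=\eta$ for $2\le y\le U(L-1)$.

These tail probabilities are nonincreasing, so they define a distribution. For fixed $Y$, this follows from the monotonicity of $w$ in $u$. When $Y$ increases by one, $A-Y$ falls by one and $w$ rises by at most one. Also, every value in (4) is at most $\eta$.

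Call a step larger than 1 a *jump*. Every good arm jumps with probability exactly $\eta$, and its mean lies in $[1/J,\ 1/J+\eta]$.

**Step 2: the initial history.** The decoy has $n_0=14AR^2$ earlier observations, with total $1/(4J)$. Each good arm has $4An_0-3R$ earlier observations, with total 0. Let $S_i$ be the sum of the steps of good arm $i$ during play. We claim that, throughout play,
$$\text{arm }i\text{ is above the decoy if }S_i\ge UY,\text{ and below it otherwise.} \tag{5}$$

Suppose that arm $i$ and the decoy have had $s$ and $s'$ new pulls, respectively. Their averages are $S_i/(Ja)$ and $UY/(Ja')$, where
$$a=4An_0-3R+s,\qquad a'=4A(n_0+s').$$
Since $s,s'\le2R$, we have $0<a'-a\le11AR$. This proves the first case of (5). Also $UY\le5AR$, so
$$UY(a'-a)\le55A^2R^2<a'.$$
If $S_i\le UY-1$, it follows that $S_ia'\le UYa'-a'<UYa$. This proves the second case.

Say that the teacher *wins* when $S_i\ge UY$ first holds for some $i$. Until then the learner pulls only the decoy, so the teacher has at most one turn at each index. Let $P(\pi)$ be the probability of a win, and put
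$$\beta=\sum_{t=1}^T\mathbb E[A-Y_t]
=\sum_{t=1}^T\Bigl(A-tL-\tfrac12(t-1)(M-1)\Bigr).$$
Since $A-Y_t+1\le A$, we have $\varepsilon(\beta+\mathrm{Val})\le T\eta$.

**Step 3: an upper bound on winning.** We show that every deterministic teacher satisfies
$$P(\pi)\le\varepsilon(\beta+\mathrm{Val})+15U^2\eta^2. \tag{6}$$

Suppose that it wins at index $t$, with $j$ jumps in total up to and including the winning pull. There have been at most $t$ pulls of good arms, so
$$tA\le UY_t\le(t-j)+jJ.$$
This is impossible for $j=0$. For $j\ge1$, it gives $t<jU$.

A win with $j\ge2$ jumps thus requires at least $j$ jumps among the first $jU$ pulls of good arms. As $U\eta\le1/200$, these wins have total probability at most
$$\sum_{j\ge2}\binom{jU}{j}\eta^j\le\sum_{j\ge2}(eU\eta)^j\le15U^2\eta^2.$$

Now let $j=1$, so that $t\le T$. The winning pull must be the jump itself. Indeed, after an unsuccessful jump, unit steps add at most 1 per round to any $S_i$, while $UY$ gains at least $A$.

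Fix the decoy's increments, and simulate $\pi$ with every good step equal to 1. Actual play agrees with this simulation until the first jump. Suppose that at index $t\le T$ the simulated teacher pulls good arm $i$, having pulled it $u$ times before. By (4), the probability that this pull is the first jump and wins is at most
$$\varepsilon\bigl(A-Y_t+w_i(t,\omega_t,u)\bigr).$$

The simulated choice at index $t$ depends only on $\omega_1,\dots,\omega_t$. It defines a priming strategy once we insert an arbitrary option at each index with no good pull. This includes indices skipped because the teacher pulled the decoy. The insertions add nonnegative terms and, by the monotonicity of $w$, do not lower any other term. Summing over $t$ and averaging over the increments bounds the probability of a win with one jump by $\varepsilon(\beta+\mathrm{Val})$. This proves (6).

**Step 4: a matching teacher.** Let $\pi_0$ follow an optimal priming strategy until a jump occurs or $T$ rounds have passed, and then pull $\mathrm{Arm}_*$. By (4),
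$$P(\pi_0)\ge(1-\eta)^T\varepsilon(\beta+\mathrm{Val})
\ge\varepsilon(\beta+\mathrm{Val})-T^2\eta^2. \tag{7}$$
Any win occurs in the first $T$ rounds. Since $S_i$ never decreases, (5) shows that after a win the learner pulls only good arms.

**Step 5: from wins to payoffs.** Put $\Delta=1/J-\mu_0$, so that $1/(2J)<\Delta\le1$. For every teacher $\pi$, and for $\pi_0$, respectively,
$$\mathrm{EV}(\pi)\le R(1+\mu_0)+R(\Delta+\eta)P(\pi),$$
$$\mathrm{EV}(\pi_0)\ge R(1+\mu_0)+R\Delta P(\pi_0)-2T.$$
By (6), $P(\pi)\le2U\eta$, and hence $\eta P(\pi)\le4JU\eta^2\Delta$. Moreover,
$$T^2\eta^2\le15U^2\eta^2+4JU\eta^2\le19JUA^2\varepsilon^2<\frac{\varepsilon}{10M}.$$
With $\gamma=\Delta\varepsilon/M$, inequalities (6) and (7) now give
$$\bigl|\mathrm{EV}^*-R(1+\mu_0)-R\Delta\varepsilon(\beta+\mathrm{Val})\bigr|
\le\frac{R\gamma}{10}+2T. \tag{8}$$

The number $1/\gamma$ is polynomial in $T$ and $M$, and does not depend on $R$. Choose a polynomially large integer $R$ with $R\ge40T/\gamma$ and $R^\delta\ge20/\gamma$. Set
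$$\tau=R(1+\mu_0)+R\Delta\varepsilon\Bigl(\beta+T-\frac1{4M}\Bigr).$$
In both cases of the lemma, (8) places $\mathrm{EV}^*$ on the required side of $\tau$, at distance at least
$$\frac{R\gamma}4-\frac{R\gamma}{10}-2T\ \ge\ \frac{R\gamma}{10}\ \ge\ 2R^{1-\delta}.$$

All counts are polynomially bounded, and $W=4LJ/\varepsilon$ is a polynomially bounded common denominator. The unary instance can therefore be written down in polynomial time. $\square$

*Remark.* The initial history uses zero payoffs, which these arms never return. To remove this feature, mix each learner arm with the payoff 0, using a positive weight of at most $1/(4R^2)$. The history then has positive probability, and a coupling shows that every policy's value changes by at most 1. Distinct, sufficiently small inverse-polynomial weights also make the means distinct. Doubling $R$ in Step 5 restores the stated margin.

### 3.3. Priming Games Are Hard

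A *stochastic formula* is a CNF formula whose variables are set in a prescribed order. Each variable is set either by a player who sees the earlier values or by a fair coin. We use the following known fact: it is PSPACE-hard to distinguish formulas that the player can satisfy with probability 1 from those that it can satisfy with probability at most $1/2$.

This fact follows from Shamir's public-coin interactive proofs for PSPACE [6], which have perfect completeness. The verifier's final check is written in CNF, with auxiliary variables that the player sets last. Condon et al. [7] prove a stronger form.

*Proof of Theorem 3.1.* Take a stochastic formula with $n$ variables and $M$ clauses. By adding a dummy variable and duplicating a clause if necessary, assume that the player sets the first variable and that $M$ is even. Build a priming game with $T=n+1$ stages, $M$ signals and one option for each literal. The rewards are as follows, and all unlisted rewards are 0.

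- If the player sets variable $t$, both of its literals earn 1 at stage $t$.
- If a coin sets variable $t$, only the literal indicated by the parity of $\omega_t$ earns 1 at stage $t$.
- At stage $T$, a literal earns 1 if it belongs to clause $\omega_T$ and has been chosen before.

The table is nondecreasing in $u$. A player that collects the first $n$ rewards has built a legal assignment. The last reward is then available exactly when that assignment satisfies clause $\omega_T$. If the formula can always be satisfied, $\mathrm{Val}=T$.

Suppose instead that it can be satisfied with probability at most $1/2$. Any priming strategy induces a randomized strategy for the formula, by following it until it first misses a reward and continuing arbitrarily. So, with probability at least $1/2$, the priming player either misses one of the first $n$ rewards or builds a falsifying assignment. In the latter event it misses the last reward with probability at least $1/M$. Hence $\mathrm{Val}\le T-1/(2M)$. Lemma 3.3 now gives the hardness claim.

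A teacher within $R^{1-\delta}$ of optimal has value at least $\tau+R^{1-\delta}$ in the first case and at most $\tau-2R^{1-\delta}$ in the second. Total payoffs lie in $[0,2R]$, so averaging $O(R^2)$ simulated plays distinguishes these cases with bounded error. If the teacher runs in polynomial time, then $\mathrm{PSPACE}=\mathrm{BPP}$. $\square$

For the second theorem, each pair of arms must store a whole vertex of a graph. We use the result of Chen et al. [8] that, under ETH, no algorithm decides whether a $d$-vertex graph has a $k$-clique in time $f(k)d^{o(k)}$, for any computable $f$.

*Proof of Theorem 3.2.* Let the vertices be $0,\dots,d-1$, with $2\le k\le d$. Use $2k$ options, named $i^+$ and $i^-$ for $1\le i\le k$. The game has $k$ blocks of $d-1$ stages, followed by one final stage.

In block $i$, exactly the options $i^+$ and $i^-$ earn 1. A player that collects all these rewards chooses them $v_i$ and $d-1-v_i$ times, respectively, for some vertex $v_i$.

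The $M$ signals enumerate the quadruples $(i,j,a,b)$ in which $i<j$ and the vertices $a,b$ are equal or nonadjacent. At the final stage, on signal $(i,j,a,b)$:

- $i^+$ earns 1 if $u>a$, and $i^-$ earns 1 if $u>d-1-a$;
- $j^+$ earns 1 if $u>b$, and $j^-$ earns 1 if $u>d-1-b$.

All other rewards are 0. The table is nondecreasing in $u$. For a player that has collected all earlier rewards, the last one is available exactly when $(v_i,v_j)\ne(a,b)$. It is therefore available on every signal exactly when $v_1,\dots,v_k$ form a clique. Thus $\mathrm{Val}=T$ if there is a $k$-clique, and $\mathrm{Val}\le T-1/M$ otherwise.

Lemma 3.3 gives an instance with $z=2k+1$ and $N=d^{O(1)}$, where the exponent depends only on $\delta$. An estimate within $R^{1-\delta}$ decides whether the clique exists. Computing it in time $f(z)N^{o(z)}$ would contradict [8]. $\square$

### 3.4. Discrete Arm Summary

For unary instances with payoffs in $[0,1]$, the upper and lower bounds compare as follows.

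| | Achievable | Lower bound for every fixed $\delta\in(0,1)$ |
|---|---|---|
| Loss of a polynomial-time teacher | $R$, by never teaching | Not $R^{1-\delta}$, unless PSPACE = BPP |
| Complexity of $\mathrm{EV}^*$ | Exact in polynomial space | PSPACE-hard within $R^{1-\delta}$ |
| Dependence on $z$ | Exact in time $N^{O(z)}$ | No $f(z)N^{o(z)}$ within $R^{1-\delta}$, under ETH |

## 4. Related Work

### 4.1. Teaching and Influencing a Learner

The model and its dynamic program are due to Stone and Kraus [2] and Stone et al. [1]. The NP-hardness theorem in [1] concerns a separate problem, that of leading a teammate in a matrix game. Barrett and Stone [3] study the teaching bandit with discounted rewards. Barrett et al. [4] give efficient near-optimal planning results for a two-armed variant with communication.

The closest hardness results concern planning against learners in matrix games. Assos, Dagan and Daskalakis [10] prove NP-hardness against fictitious play in general-sum games. Assos, Dagan and Rajaraman [11] obtain an additive gap linear in the horizon against multiplicative weights, and Su and Vlatakis-Gkaragkounis [12] extend it to a class of mean-based learners. Ahmadi et al. [13] prove NP-hardness against empirical best response even in zero-sum games, both for constant factors and for additive error $R^{1-\delta}$.

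In those games the players have different payoffs, and one action can change the scores of many learner actions. Neither feature is available in the teaching bandit. Our additive gap is smaller than the linear gaps of [11, 12], but it holds in this cooperative model and gives PSPACE-hardness.

### 4.2. Complexity of Bandit Planning

Papadimitriou and Tsitsiklis [14] prove PSPACE-hardness for restless bandits, whose arms change even when they are not pulled. Guha, Munagala and Shi [16] and Cella and Cesa-Bianchi [17] obtain NP-hardness for related models from the periodic scheduling problem of Bar-Noy et al. [15]. Encoding graphs by divisibility is familiar from that literature. Section 2 realizes such an encoding through comparisons of sample averages.

The formula reduction in Section 3.3 selects literals in sequence and then tests a random clause. It follows the pattern that Papadimitriou, Pollner, Saberi and Wajc [9] use for online stochastic matching. The new step is Lemma 3.3, which implements the reward table using stationary payoff distributions and a greedy teammate.

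## 5. Summary and Discussion

This article studied whether approximation can remove the exponential dependence on the number of arms when the learner's history is arbitrary. For binary arms, even an exponentially weak guarantee on relative regret is NP-hard. For general discrete arms, an additive guarantee of $R^{1-\delta}$ is PSPACE-hard. Under ETH, that guarantee also requires a running-time exponent of the same order as exact dynamic programming.

Several cases remain open. Our theorems do not exclude a polynomial-time algorithm with additive error $\epsilon R$ for each fixed $\epsilon>0$. They also leave open good additive approximations for binary arms, and they do not address Gaussian arms or a learner with no history. These are the natural places to look for the approximation algorithms proposed in [1].

## Appendix A. Proof of Lemma 2.2

An arm with $f$ failures and $m$ successes in its entire record is above the unpulled $G_k$ if $f<\xi$, and below it if $f>\xi$, where
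$$\xi=\frac{x_km}{Q-k}.$$
We use the bounds
$$s\le2R\le4H^2,\qquad 0<E\le R,\qquad x_k\le2H^2,$$
$$K<H<h_v\le2H,\qquad Q-k>20H^5.$$

**Case 1: $i=G_l$ with $l\ne k$.** Here $f=x_l+j$ and
$$\xi=x_k+\frac{x_k(k-l+s)}{Q-k}.$$
The last term has absolute value at most $10H^4/(Q-k)<1$.

If $l<k$, then $x_k<\xi<x_k+1$. The arm is therefore above $G_k$ when $j<x_k+1-x_l=b_k(i)$, and below it otherwise. If $l>k$, then $f\ge x_k+1>\xi$. The arm is below $G_k$ for every $j\ge0=b_k(i)$. This proves (a) and (b) in this case.

**Case 2: $i=V_v$.** Write $h=h_v$, $\rho=Q\bmod h$ and $b=b_k(i)$. Here $f=j$ and
$$\xi=\frac{x_k}h+\frac{x_k}h\cdot\frac{h(s-E)-\rho+k}{Q-k}.$$
Since $|k-\rho|<h$, the last term is negative when $s<E$ and positive when $s>E$. Its absolute value is at most
$$\frac{x_k(2R+1)}{Q-k}\le\frac{10H^4}{Q-k}<\frac1h.$$

If $v\notin e_k$, then (2) shows that $x_k/h$ is at distance at least $1/h$ from every integer. Hence $b-1<\xi<b$, which gives (a) and (b).

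If $v\in e_k$, then $x_k/h=b$. We always have $\xi>b-1$, which gives (a). If $s<E$, then $\xi<b$, which gives (b). If $s>E$, then $\xi>b$, which gives (c). $\square$

## References

[1] P. Stone, G. A. Kaminka, S. Kraus, J. S. Rosenschein, N. Agmon, Teaching and leading an ad hoc teammate: Collaboration without pre-coordination, Artificial Intelligence 203 (2013) 35–65.

[2] P. Stone, S. Kraus, To teach or not to teach? Decision making under uncertainty in ad hoc teams, in: AAMAS, 2010.

[3] S. Barrett, P. Stone, Ad hoc teamwork modeled with multi-armed bandits: An extension to discounted infinite rewards, in: AAMAS Adaptive Learning Agents Workshop, 2011.

[4] S. Barrett, N. Agmon, N. Hazon, S. Kraus, P. Stone, Communicating with unknown teammates, in: ECAI, 2014.

[5] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

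[6] A. Shamir, IP = PSPACE, Journal of the ACM 39 (1992) 869–877.

[7] A. Condon, J. Feigenbaum, C. Lund, P. Shor, Random debaters and the hardness of approximating stochastic functions, SIAM Journal on Computing 26 (1997) 369–400.

[8] J. Chen, X. Huang, I. A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, Journal of Computer and System Sciences 72 (2006) 1346–1367.

[9] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc, Online stochastic max-weight bipartite matching: Beyond prophet inequalities, in: ACM Conference on Economics and Computation, 2021.

[10] A. Assos, Y. Dagan, C. Daskalakis, Maximizing utility in multi-agent environments by anticipating the behavior of other learners, arXiv:2407.04889 (2024).

[11] A. Assos, Y. Dagan, N. Rajaraman, Computational intractability of strategizing against online learners, arXiv:2503.04202 (2025).

[12] Y. Su, E.-V. Vlatakis-Gkaragkounis, The complexity of strategizing against no-regret learners: Pure when it is easy, hard even when mixed, arXiv:2610.36261 (2026).

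[13] S. Ahmadi, A. Blum, D. Chakarov, M. Dutz, On the power of deception in repeated games, arXiv:2607.23049 (2026).

[14] C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of optimal queuing network control, Mathematics of Operations Research 24 (1999) 293–305.

[15] A. Bar-Noy, R. Bhatia, J. Naor, B. Schieber, Minimizing service and operation costs of periodic scheduling, Mathematics of Operations Research 27 (2002) 518–544.

[16] S. Guha, K. Munagala, P. Shi, Approximation algorithms for restless bandit problems, arXiv:0711.3861 (2007).

[17] L. Cella, N. Cesa-Bianchi, Stochastic bandits with delay-dependent payoffs, arXiv:1910.02757 (2019).
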